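# Pairwise Sequential Randomization Is a Weighted Regression Adjustment in High Dimensions

Claude

*Autonomous unpublished manuscript*

*SUMMARY:* Pairwise sequential randomization (PSR) was designed to balance many covariates so well that regression adjustment becomes unnecessary. The optimality theory behind this claim assumes a linear outcome model and a fixed number $p$ of covariates. We determine what PSR does for large $p$, with no outcome model, when the covariate differences within pairs follow a mixture of well-conditioned symmetric log-concave laws. For any $p\to\infty$ with $p=o(n)$, the difference in means is asymptotically normal. Its variance is that of a *weighted* least squares adjustment, with weights given by an explicit equation of Lewis type. For log-concave covariates the weights are constant, and the normal-theory formula for variance reduction holds for all outcomes, uniformly in the sample size. For heterogeneous covariates PSR can remain less precise than complete randomization however large $p$ is, and we find the exact worst-case factor. Making the bias of the coin proportional to the Mahalanobis distance within the pair removes the loss.

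## 1 Introduction

Covariates can be used when an experiment is designed or when it is analyzed. Using them in the design has the attraction that the analysis can remain a comparison of two means. Rerandomization (Morgan and Rubin, 2012) does this by discarding unbalanced allocations, at a cost that grows quickly with $p$. Qin, Li, Ma and Hu (2016) proposed PSR as a fast alternative. Units are taken two at a time, and a biased coin favors the assignment with the smaller Mahalanobis imbalance. For fixed $p$ and a linear outcome model, they showed that the difference in means is then as precise as the regression estimator.

Without a linear model, the behavior of such designs is poorly understood. For fixed $p$, Ma et al. (2024) and Zhang (2023) proved central limit theorems for biased coins that assign one unit at a time. The limiting variance involves the invariant law of a Markov chain. It has no known general closed form and can exceed the variance under complete randomization (Zhang, 2026). Zhao and Hu (2026) computed the worst inflation when a single feature is balanced.

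Less is known for growing $p$, which is the case that motivated PSR. Tao and Zhang (2026) bounded the total imbalance of the balanced covariates under a biased coin. They left the behavior of other variables, and hence of the treatment effect estimator, as an open problem. Their central limit theorem concerns a different design, with a smooth coin that weakens over time, and requires dimension below $\sqrt n$. The Gram–Schmidt walk design (Harshaw et al., 2024) has a variance bound of ridge regression type, but it needs all units in advance.

In this article, we solve the problem for PSR over a broad class of dependent covariates. The outcomes are subject only to moment conditions. The main findings are:

(i) PSR performs a weighted regression adjustment. The weights depend only on the covariate distribution and the coin, and the result covers the whole range $1\ll p\ll n$.

(ii) With the original coin, this adjustment is the best linear one when all subpopulations have the same mean squared Mahalanobis spread. Otherwise PSR can lose to complete randomization, by a factor that we compute.

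(iii) A small change to the coin attains the best linear adjustment throughout the class, without observing the subpopulations.

The main difficulty is to control the imbalance chain uniformly in time and dimension when its transition rule is discontinuous. Pairing makes this possible, because the difference of two independent copies of a log-concave vector is symmetric and log-concave.

Section 2 describes the procedure and its covariate balance. Section 3 treats estimation, Section 4 gives an example, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 Pairwise Sequential Randomization

### 2.1 The Procedure and the Covariates

There are $n=2N$ units with covariates $x_i\in\mathbb R^p$, and pair $t$ consists of units $2t-1$ and $2t$. Put $z_t=1$ if the first of them is treated and the second is the control, and $z_t=-1$ in the opposite case. Let $\Sigma=\operatorname{cov}(x_1-x_2)/2$, which is the covariate covariance when units are independent. Define
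$$v_t=\Sigma^{-1/2}(x_{2t-1}-x_{2t})/\sqrt2,\qquad S_t=\sum_{s\le t}z_sv_s,\qquad S_0=0 .$$
The Mahalanobis imbalance between the group means $\bar x_1$ and $\bar x_2$ is $M(n)=|S_N|^2/N$. Given the past and the new pair, we assign
$$P(z_t=1)=\tfrac12\left\{1-\rho\left(|v_t|/\sqrt p\right)\operatorname{sgn}\langle S_{t-1},v_t\rangle\right\}.$$
Here $\rho$ is a fixed Lipschitz function with values in a compact subset of $(0,1)$.

The PSR of Qin et al. (2016), with coin probability $q$, is the case $\rho\equiv2q-1$. Our benchmark, denoted CR, uses a fair coin in every pair. For i.i.d. units it gives the same distribution of estimates as complete randomization.

**Assumption 1.** The pairs, each with its potential outcomes and a possibly unobserved label $\omega_t$, are i.i.d. Given the label $\omega$, the two units are exchangeable, and $v$ has a log-concave density with covariance $\Omega_\omega$ satisfying $L^{-1}I\preceq\Omega_\omega\preceq LI$.

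Exchangeability makes this density even, and $E\Omega_\omega=I$ by construction. Subject to the bounds on $\Omega_\omega$, the assumption includes the following settings.

(a) The units are i.i.d. with any log-concave covariate density, which may be skewed and have dependent coordinates. The label is constant and $L=1$.

(b) The units are i.i.d. from a mixture of log-concave laws that are symmetric about a common center, such as normal laws with different covariance matrices. The label is the unordered pair of mixture components.

(c) Both members of a pair are drawn independently from the same stratum, such as a site or a level of some discrete covariates. The covariates are log-concave within strata, with arbitrary means. The label is the stratum.

Assumption 1 is in force throughout. The positive constants $c,C,p_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $L$ and $\rho$. We always take $p\ge p_0$.

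### 2.2 Covariate Balance

Under CR, $\operatorname{cov}(\bar x_1-\bar x_2)=4\Sigma/n$. Let $u_n=EM(n)/p$.

**Theorem 2.1.** *For every even $n$ and every nonzero $b\in\mathbb R^p$,*
$$\frac{\operatorname{Var}\{b^T(\bar x_1-\bar x_2)\}}{4b^T\Sigma b/n}\asymp\min(1,p/n).$$
*If the label is constant, this ratio equals $\{1+O(p^{-1/100})\}u_n$, uniformly in $b$ and $n$.*

A bound on $EM(n)$ controls only the average over directions, whereas Theorem 2.1 controls each direction. Its second statement extends the equal variance reduction that Qin et al. (2016) stated for normal covariates.

## 3 Treatment Effect Estimation

### 3.1 Framework

Unit $i$ has square-integrable potential outcomes $y_i(1)$ and $y_i(0)$. Put $\tau_i=y_i(1)-y_i(0)$, $m_i=\{y_i(1)+y_i(0)\}/2$ and $\tau=E\tau_i$. With
$$B_t=(\tau_{2t-1}+\tau_{2t}-2\tau)/\sqrt2,\qquad D_t=(m_{2t-1}-m_{2t})/\sqrt2,$$
the difference in means $\hat\tau$ satisfies
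$$\sqrt n(\hat\tau-\tau)=N^{-1/2}\sum_{t=1}^N(B_t+2z_tD_t).\tag{1}$$

For a fixed vector $\beta$, the adjusted estimator $\hat\tau-\beta^T\Sigma^{-1/2}(\bar x_1-\bar x_2)$ has variance $V(\beta)/n$ under CR, where
$$V(\beta)=EB^2+4E(D-\beta^Tv)^2.$$
Thus $V(0)$ corresponds to no adjustment. The minimum $V_{\rm opt}$ is attained at $\beta_{\rm opt}=E(vD)$. We write $R^2=1-V_{\rm opt}/V(0)$.

Let $\overline{\rm tr}=p^{-1}\operatorname{tr}$ and $\rho_\omega=\rho\{(\overline{\rm tr}\,\Omega_\omega)^{1/2}\}$. Define weights $w_\omega$ by
$$w_\omega^2\;\overline{\rm tr}(\Omega_\omega W^{-1})=\frac4\pi\rho_\omega^2,\qquad W=E(w_\omega\Omega_\omega).\tag{2}$$
Lemma 6.7 shows that (2) has a unique positive integrable solution. For constant $\rho$ and matrices $\Omega_\omega$ of rank one, it is the equation that makes $1/w_\omega$ the $\ell_1$ Lewis weights, up to scale (Lewis, 1978; Cohen and Peng, 2015). Finally, let
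$$\beta_*=\arg\min_\beta E\{w_\omega(D-\beta^Tv)^2\}=W^{-1}E(w_\omega vD).$$

### 3.2 Theoretical Properties

Our main result identifies the adjustment that the design carries out.

**Theorem 3.1 (Implicit adjustment).** *The estimator $\hat\tau$ is unbiased, and for every even $n$,*
$$|n\operatorname{Var}(\hat\tau)-V(\beta_*)|\le C\left(p^{-1/200}+\sqrt{p/n}\right)V(0).$$
*Suppose further that $p\to\infty$, $p/n\to0$, the outcomes have bounded fourth moments, and $V(\beta_*)\to V$. Then $\sqrt n(\hat\tau-\tau)\overset{D}{\to}N(0,V)$.*

The dimension may grow arbitrarily slowly. For a constant coin, changing $q$ only rescales the weights, so the limit does not depend on $q$.

In setting (a) the weights are constant and $\beta_*=\beta_{\rm opt}$. In that case we can also remove the restriction on $p/n$.

**Theorem 3.2.** *If the label is constant, then for every even $n$,*
$$n\operatorname{Var}(\hat\tau)=\{1+O(p^{-1/100})\}\,\{1-(1-u_n)R^2\}\,V(0).$$

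Qin et al. (2016) gave the percent reduction in variance $100(1-u_n)R^2$ for normal data with an additive effect. Theorem 3.2 establishes this formula, averaged over the covariates, for nonlinear outcomes and heterogeneous effects. It holds even when $p>n$. Since $u_n\asymp\min(1,p/n)$, it also shows that $p=o(n)$ is necessary for attaining $V_{\rm opt}$ when $R^2$ stays away from zero.

With heterogeneous covariates the weights matter. Let $\lambda_*$ be the largest eigenvalue of $W^{-1}E(w_\omega^2\Omega_\omega)W^{-1}$.

**Theorem 3.3 (Worst-case loss).** *We have $V_{\rm opt}\le V(\beta_*)\le\lambda_*V_{\rm opt}$. Moreover, $\lambda_*=1$ if and only if $\rho_\omega^2/\operatorname{tr}\Omega_\omega$ is almost surely constant. In setting (c), if $\lambda_*>1$, there are outcomes with $V(\beta_*)=\lambda_*V(0)>0$.*

For a constant coin and $\Omega_\omega=\sigma_\omega^2I$, equation (2) gives $w_\omega\propto1/\sigma_\omega$. Hence
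$$\lambda_*=1+\operatorname{Var}(\sigma_\omega)/(E\sigma_\omega)^2.$$
This has the same form as the one-dimensional factor of Zhao and Hu (2026), with the scale of the subpopulation replacing the absolute value of the feature. It does not diminish as $p$ grows.

### 3.3 A Distance-Scaled Coin

A constant coin pushes equally hard on every pair, which gives too much weight to pairs whose members are close together. Call $\rho$ *distance-scaled* if $\rho(d)$ is proportional to $d$ on $[L^{-1/2},L^{1/2}]$. An example is $d/(2\sqrt L)$ truncated to $[1/(4L),3/4]$. This rule does not use the labels.

For inference, let $d_t$ be the treated outcome minus the control outcome in pair $t$, and put
$$\hat V=\frac2N\min_b\sum_{t=1}^N(d_t-\hat\tau-b^Tz_tv_t)^2 .$$

**Corollary 3.4 (Optimal precision).** *A distance-scaled coin has $\beta_*=\beta_{\rm opt}$ for every distribution satisfying Assumption 1. Under the asymptotic conditions of Theorem 3.1, $\hat V-V_{\rm opt}\to0$ in probability for any $\rho$. Hence, if $V>0$ and either the coin is distance-scaled or the label is constant,*
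$$\sqrt n(\hat\tau-\tau)/\hat V^{1/2}\overset{D}{\to}N(0,1).$$

With a constant coin, the resulting interval undercovers whenever $V(\beta_*)-V_{\rm opt}$ stays away from zero.

## 4 An Example

Consider two equally frequent types of unit, with covariates $N(0,I/25)$ and $N(0,49I/25)$, so that $\Sigma=I$. There is no treatment effect. The outcome is the first covariate multiplied by $7$ in the first type and by $-1/7$ in the second. Its variance is $1$, and its covariance with the first covariate is $\pm7/25$ in the two types. Therefore $\beta_{\rm opt}=0$ and $V(\beta)=4(1+|\beta|^2)$.

For i.i.d. units, $\sigma_\omega$ equals $1/5$, $1$ and $7/5$ with probabilities $1/4$, $1/2$ and $1/4$. Under a constant coin, the only nonzero coordinate of $\beta_*$ is $0.3/0.9=1/3$. If pairs are drawn within types, it is $0.6/0.8=3/4$. Table 1 gives the resulting variances.

| Formation of pairs | CR | PSR, any $q$ | Distance-scaled coin |
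|---|---|---|---|
| i.i.d. units | $1$ | $10/9$ | $1$ |
| Within types | $1$ | $25/16$ | $1$ |

Table 1: Limit of $n\operatorname{Var}(\hat\tau)/V(0)$ as $p\to\infty$ with $p=o(n)$.

## 5 Discussion

With many covariates, PSR does the work of a regression adjustment, but the design chooses the regression weights. The original coin chooses them well for a log-concave population and can choose them badly for a mixed one. The distance-scaled coin chooses them well in both cases.

The results have several limitations. The balanced covariates are continuous, so discrete ones enter only through strata. Variances are taken over the sampling of units as well as the assignment. The matrix $\Sigma$ may be replaced by a consistent estimate from independent data (Remark 6.8), but estimation from the units being allocated is not covered. Designs that assign one unit at a time are not covered either. The exponents have not been optimized, and the bounds do not say how large $p$ must be in practice.

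## 6 APPENDIX

We first prove a gradient contraction for the imbalance chain and deduce a variance inequality. We then use it to replace the sign function by a linear function, and finally identify the slope.

The passage from contraction to variance bounds follows the approach of Joulin and Ollivier (2010), and the modified norm is in the spirit of Villani (2009). Linearizing the sign under normality assumptions is familiar in adaptive filtering (Mathews and Cho, 1987).

### 6.1 Preliminaries

Put
$$\delta=p^{-1/100},\qquad \ell=\log p,\qquad t^*=\min(t,p),\qquad r_t=\sqrt{p\,t^*}.$$
We write $\|\cdot\|_j$ for the $L^j$ norm and $\rho(v)$ for $\rho(|v|/\sqrt p)$.

**Until Section 6.4 we condition on the entire label sequence**, and all bounds are uniform in it. The $v_t$ are then independent, with even log-concave laws $\mu_t$ and covariances $\Omega_t$. Let $\mathcal F_t$ be generated by the first $t$ pairs and their assignments. Reversing all assignments preserves the joint law, so odd functions of $S_t$ have mean zero.

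When considering a single step, we drop $t$ and write $r=|S|$ and $\theta=S/r$. The increment $\Delta=zv$ has law
$$\nu_S(dv)=\{1-\rho(v)\operatorname{sgn}\langle S,v\rangle\}\,\mu(dv),$$
and we put $Pg(S)=Eg(S+\Delta)$. We use two known facts.

**(A)** $\operatorname{Var}_\mu g\le C\ell\int|\nabla g|^2d\mu$ (Klartag, 2023). The same holds for $\nu_S$, since $c\le d\nu_S/d\mu\le2$. Under either law, a 1-Lipschitz function therefore deviates from its mean by more than $s$ with probability at most $Ce^{-cs/\sqrt\ell}$ (Gromov and Milman, 1983). The recent removal of the factor $\ell$ (see Bizeul et al., 2026) is not needed.

**(B)** For fixed $k$, each $k$-dimensional orthogonal marginal of $\mu$ has a log-concave density $f$ with $f(x)\le Ce^{-c|x|}$ everywhere and $f(x)\ge c$ for $|x|\le c$ (see Lovász and Vempala, 2007, Section 5).

In particular,
$$E\Delta\Delta^T=\Omega,\qquad |E\Delta|\le C,\qquad \Phi:=-\langle\theta,E\Delta\rangle\asymp1.\tag{3}$$

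**Lemma 6.1.** *Fix an integer $j\ge1$. For $t\ge1$ and every orthogonal projection $\Pi$ of rank at least $p-1$,*
$$\|S_t\|_j\le Cr_t,\qquad \big\||\Pi S_t|^{-1}\big\|_j\le C/r_t,\qquad E\cosh(|S_t|/p)\le C.$$

*Proof.* For one step from $S$, put $Y=|\Pi(S+\Delta)|$ and $y=EY$. By (A), $\operatorname{Var}Y\le C\ell$. Hence (3) gives
$$y^2\ge|\Pi S|^2-C|\Pi S|+cp,\qquad\text{and}\qquad y^2\le r^2-cr+Cp\ \text{ if }\Pi=I.\tag{4}$$
The first bound implies $y^2\ge(1-C/p)|\Pi S|^2+cp$. In particular $y\ge2c_*\sqrt p$ for a constant $c_*>0$.

For real $a$ in a bounded range, a second-order Taylor expansion and (A) give
$$EY^a\le y^a(1+C\ell/y^2),\qquad Ee^{aY/p}\le e^{ay/p}(1+C\ell/p^2).\tag{5}$$
For negative powers, the event $\{Y<y/2\}$ is handled by Cauchy–Schwarz. It has probability at most $Ce^{-cy/\sqrt\ell}$, and $EY^{2a}\le C$ by (B).

It follows that $EY^{-2j}\le\{(1-C/p)|\Pi S|^2+cp\}^{-j}$. The right side is a concave function of $|\Pi S|^{-2j}$. By Jensen's inequality, $n_t=(E|\Pi S_t|^{-2j})^{-1/j}$ satisfies $n_1\ge cp$ and $n_{t+1}\ge(1-C/p)n_t+cp$. Thus $n_t\ge cr_t^2$.

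Now take $\Pi=I$. We have $EY^{2j}\le(r^2+Cp)^j$, so Minkowski's inequality proves the first claim for $t\le p$. By (4), $y\le r-c$ when $r\ge Cp$, and always $y^2\le r^2+Cp$. Together with (5), this gives
$$E\cosh(Y/p)\le(1-c/p)\cosh(r/p)+C/p.$$
Iteration proves the third claim, which implies the first for $t>p$. ∎

### 6.2 A Variance Inequality

Let $\varphi$ be the density of $\mu$. Let $\sigma_\theta$ be the measure on the hyperplane $\theta^\perp$ with density $\varphi$, and put $K=\sqrt{\ell p}$.

**Lemma 6.2.** *Let $g\in W^{1,2}(\mu)$ have mean zero and be $C^1$ on $\{\langle\theta,v\rangle\ge0\}$. For every unit vector $e$,*
$$\int|g(v)\langle e,v\rangle|\,d\sigma_\theta\le C\sqrt K\,\|\nabla g\|_{L^2(\mu)}.$$

*Proof.* Let $f$ be the density of $\langle\theta,v\rangle$. By (B), there is a constant $a>0$ with $f(0)\asymp f(a)\asymp1$. Let $Y_0$ and $Y_1$ have the conditional laws of $v$ given $\langle\theta,v\rangle=0$ and $\langle\theta,v\rangle=a$, coupled optimally for quadratic cost. Put $Y_\lambda=(1-\lambda)Y_0+\lambda Y_1$.

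The densities $f_\lambda$ of $Y_\lambda$ on their hyperplanes satisfy $f_\lambda(Y_\lambda)\le f_0(Y_0)^{1-\lambda}f_1(Y_1)^\lambda$ almost surely (McCann, 1997). Log-concavity of $\varphi$ then gives $f_\lambda\le C\varphi$. Consequently
$$\int_0^1EG(Y_\lambda)\,d\lambda\le C\int G\,d\mu\qquad\text{for all }G\ge0.$$
For $0<\eta\le1$,
$$|g(Y_0)|\le\frac1\eta\int_0^\eta|g(Y_\lambda)|\,d\lambda+|Y_1-Y_0|\int_0^\eta|\nabla g(Y_\lambda)|\,d\lambda.$$

By (B), one-dimensional projections of $Y_0$ and $Y_1$ have bounded fourth moments. Hence $E\{\langle e,Y_0\rangle^2|Y_1-Y_0|^2\}\le Cp$. Cauchy–Schwarz now yields
$$E|g(Y_0)\langle e,Y_0\rangle|\le C\eta^{-1/2}\|g\|_{L^2(\mu)}+C(\eta p)^{1/2}\|\nabla g\|_{L^2(\mu)}.$$
Apply (A) and take $\eta=\sqrt{\ell/p}$. ∎

Let $\mathcal C$ be the class of $C^1$ functions on $\mathbb R^p\setminus\{0\}$ for which $|g|/(r+r^{-1})$ and $|\nabla g|/(1+r^{-2})$ are bounded. The drift of the chain does not contract in the radial direction, so we modify the Euclidean norm. Put
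$$\Lambda=(p^2+r^2)^{1/2},\qquad u(S)=S/\Lambda,\qquad \Gamma(S,y)=|y|^2-\kappa\langle y,u(S)\rangle^2.$$

**Lemma 6.3.** *Let $0<\kappa\le1/4$ and $p\ge\max(p_0,1/\kappa)$. If $g\in\mathcal C$, then $Pg\in\mathcal C$ and*
$$\Gamma(S,\nabla Pg(S))\le\alpha(r)\,E\,\Gamma(S+\Delta,\nabla g(S+\Delta)).$$
*Here $\alpha(r)=C(1+K/r^2)$ for $r<c_*\sqrt p$, and otherwise*
$$\alpha(r)=1+CK/r^2+C\kappa^2/p-c\kappa rp/\Lambda^3.$$
*The constants do not depend on $\kappa$.*

*Proof.* Put $e=E\nabla g(S+\Delta)$, $Z=\nabla g(S+\Delta)-e$ and $d^2=E|Z|^2$. Write $e=e_\parallel\theta+e_\perp$. Differentiation gives
$$y:=\nabla Pg(S)=e-\frac2r\int g(S+v)\rho(v)\,v\,d\sigma_\theta .$$
Dominated convergence justifies this formula and shows that $Pg\in\mathcal C$. Indeed, $\varphi$ decays exponentially and is continuous at almost every point of each hyperplane through the origin, and the singular point $-S$ satisfies $\langle\theta,-S\rangle<0$.

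Write $g(S+v)=\text{const}+\langle e,v\rangle+\tilde g(v)$ with $\int\tilde g\,d\mu=0$. Then $\int|\nabla\tilde g|^2d\mu\le Cd^2$. The constant contributes nothing to the hyperplane integral, by evenness. Lemma 6.2 therefore gives
$$y=e-He/r+y',\qquad H=2\int\rho(v)\,vv^Td\sigma_\theta,\qquad y'\perp\theta,\qquad |y'|^2\le CKd^2/r^2.$$
We have $H\theta=0$, and by (B) the other eigenvalues of $H$ lie in $[c,C]$. This proves the lemma for $r<c_*\sqrt p$.

For $r\ge c_*\sqrt p$ the ratio $K/r^2$ is small. Since $\langle y,\theta\rangle=e_\parallel$, Young's inequality gives, for a constant $c_1>0$,
$$\Gamma(S,y)\le\Gamma(S,e)-\frac{c_1}r|e_\perp|^2+\frac{CK}{r^2}|e|^2+\frac{d^2}4.\tag{6}$$

Next put $u=u(S)$, $u'=u(S+\Delta)$ and $J=2\langle S,\Delta\rangle+|\Delta|^2$. Then $EJ=\operatorname{tr}\Omega-2\Phi r$ and $EJ^2\le C\Lambda^2$. We have the identity
$$\langle e,u'\rangle^2=\langle e,S+\Delta\rangle^2(\Lambda^{-2}-J\Lambda^{-4})+\langle e,u'\rangle^2J^2\Lambda^{-4}.$$
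Taking expectations and using (3),
$$E\langle e,u'\rangle^2=\langle e,u\rangle^2-\frac{2\Phi rp^2+r^2\operatorname{tr}\Omega}{\Lambda^4}\,e_\parallel^2+O\left(\frac{r|e||e_\perp|+|e|^2}{\Lambda^2}\right).$$
The fraction multiplying $e_\parallel^2$ is at least $crp/\Lambda^3$. Since $r^3/\Lambda^4\le1/p$, the error term times $\kappa$ is at most $c_1|e_\perp|^2/(2r)+C\kappa^2|e|^2/p$.

The map $u(\cdot)$ is $1/p$-Lipschitz and bounded by $1$, and $EZ=0$. Therefore
$$2\kappa\big|E\langle e,u'\rangle\langle Z,u'\rangle\big|=2\kappa\big|E\big\langle Z,\langle e,u'\rangle u'-\langle e,u\rangle u\big\rangle\big|\le\frac{d^2}4+\frac{C\kappa^2}p|e|^2.$$
Also $\kappa E\langle Z,u'\rangle^2\le d^2/4$. Writing $\bar\Gamma=E\Gamma(S+\Delta,e+Z)$, we obtain
$$\bar\Gamma\ge\Gamma(S,e)+\frac{d^2}2+\frac{c\kappa rp}{\Lambda^3}e_\parallel^2-\frac{c_1}{2r}|e_\perp|^2-\frac{C\kappa^2}p|e|^2.$$
Combine this with (6) and $rp/\Lambda^3\le1/r$ to get
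$$\Gamma(S,y)+\frac{d^2}4\le\bar\Gamma+\left(\frac{CK}{r^2}+\frac{C\kappa^2}p-\frac{c\kappa rp}{\Lambda^3}\right)|e|^2.$$
The lemma follows from $\bar\Gamma-d^2\le|e|^2\le\frac43\bar\Gamma$. ∎

**Lemma 6.4.** *For $g_1,\dots,g_N\in\mathcal C$,*
$$\operatorname{Var}\Big\{\sum_{t=1}^Ng_t(S_t)\Big\}\le\frac C\delta\sum_{s=1}^N\Big\{\sum_{t=s}^Ne^{-c(t-s)/p}\|\nabla g_t(S_t)\|_3\Big\}^2.$$
*In particular, $\operatorname{Var}g(S_t)\le C\delta^{-1}t^*\|\nabla g(S_t)\|_3^2$.*

*Proof.* We first bound products of the factors $\alpha$. Write $\alpha=\alpha_1\alpha_2$, where $\alpha_1=1$ for $r<c_*\sqrt p$ and $\alpha_2=1$ otherwise. Let
$$\psi(r)=r/p-\log(r/p),\qquad \Psi(S)=e^{\eta\psi(|S|)}\ge1,\qquad \chi(r)=1/p+p/(p+r^2),$$
where $0<\eta\le1/200$. With $y=E|S+\Delta|$, Cauchy–Schwarz and (5) give $P\Psi(S)\le e^{\eta\psi(y)}(1+C\ell\chi/p)$.

Choose $c_0$ small and $C_0$ large. By (4), we have $r^2+cp\le y^2\le p^2/4$ for $r\le c_0p$, and $r-C\le y\le r-c$ for $r\ge C_0p$. In both ranges $\psi(y)-\psi(r)\le-c\chi(r)$. Between them, $|\psi(y)-\psi(r)|\le C/p$ and $rp/\Lambda^3\ge c/p$. Hence
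$$\log\frac{\alpha_1^6\,P\Psi}{\Psi}\le\begin{cases}\{C(K/p+\kappa^2+\eta)-c\kappa\}/p,&c_0p\le r\le C_0p,\\ \{C(K/p+\kappa^2)-c\eta\}\chi(r),&\text{otherwise.}\end{cases}$$
Take $\eta$ to be a small multiple of $\kappa$, then $\kappa$ small, and then $p_0$ large. Both bounds are then at most $-c/p$. Iterating and using Lemma 6.1, for $1\le s\le t$,
$$E\prod_{i=s}^{t-1}\alpha_1(|S_i|)^6\le e^{-c(t-s)/p}E\Psi(S_s)\le Cp^{\eta}e^{-c(t-s)/p}.$$

From any state, the next radius is below $c_*\sqrt p$ with probability at most $Ce^{-c\sqrt{p/\ell}}$. By (B) and Cauchy–Schwarz, $E\alpha_2(|S+\Delta|)^6\le1+p^{-2}$. A further application of Cauchy–Schwarz gives
$$\Big\|\prod_{i=s}^{t-1}\alpha(|S_i|)\Big\|_3\le Cp^\eta e^{-c(t-s)/p}.$$

Let $g_{s,t}(S)=E\{g_t(S_t)\mid S_s=S\}$. Repeated use of Lemma 6.3, followed by Hölder's inequality, shows that
$$\|\nabla g_{s,t}(S_s)\|_2^2\le Cp^\eta e^{-c(t-s)/p}\|\nabla g_t(S_t)\|_3^2.$$
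The martingale decomposition gives
$$\operatorname{Var}\sum_tg_t(S_t)=\sum_sE\operatorname{Var}\Big\{\sum_{t\ge s}g_{s,t}(S_s)\,\Big|\,S_{s-1}\Big\}.$$
Apply (A) to each term and use $\ell p^\eta\le C/\delta$. ∎

### 6.3 Linearization of the Coin

Direct summation shows that
$$\sup_s\sum_{t\ge s}\frac{e^{-c(t-s)/p}}{r_t}\le C,\qquad \sup_t\sum_{1\le s\le t}\frac{e^{-c(t-s)/p}}{r_t}\le C.\tag{7}$$

**Lemma 6.5.** *There are numbers $\gamma_t\asymp1/r_t$, $t\ge1$, depending only on $\omega_1,\dots,\omega_{t+1}$, with the following property. Let $G_t$ be any square-integrable function of pair $t$, and define $\zeta_t$ by*
$$E(z_{t+1}G_{t+1}\mid\mathcal F_t)=-\gamma_t\langle E(v_{t+1}G_{t+1}),S_t\rangle-\zeta_t.$$
*Then*
$$E\zeta_t^2\le\frac{C\delta^2}pEG_{t+1}^2,\qquad E\Big(\sum_{t=1}^{N-1}\zeta_t\Big)^2\le C\delta^2\sum_{t=1}^NEG_t^2,\tag{8}$$
$$E\{E(z_{t+1}G_{t+1}\mid\mathcal F_t)^2\}\le\frac C{\delta p}EG_{t+1}^2.\tag{9}$$

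*Proof.* Fix $t$ and drop the index $t+1$. Normalize $EG^2=1$ and put $F(v)=\rho(v)E(G\mid v)$. Then
$$E(zG\mid\mathcal F_t)=-\int F(v)\operatorname{sgn}\langle S_t,v\rangle\,d\mu.$$

Let $\theta=S_t/|S_t|$, let $\theta'$ be an independent copy, and let $\varsigma$ be the sine of the angle between them. For a unit vector $e$, Lemmas 6.1 and 6.4 give $E\langle\theta,e\rangle^2\le C/(\delta p)=C\delta^{99}$. Given $\theta'$, we have $\varsigma=|\Pi S_t|/|S_t|$ with $\Pi$ the projection onto $\theta'^\perp$. Hence
$$\|\langle\theta,\theta'\rangle\|_4\le C\delta^{24},\qquad\|\varsigma^{-2}\|_4\le C.\tag{10}$$

Fix a smooth, odd, nondecreasing function $\phi$ that equals $\operatorname{sgn}$ outside $[-1,1]$, and put $\phi_\eta(a)=\phi(a/\eta)$. Let $\varepsilon=\delta^4$ and $0<\eta\le\varepsilon$. Define
$$T_\eta(\theta)=\int vF(v)\phi_\eta'(\langle\theta,v\rangle)\,d\mu,\qquad m(\theta)=\int\phi_\varepsilon'(\langle\theta,v\rangle)\,d\mu,\qquad b=\int vF\,d\mu.$$
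By (B), $m\asymp1$. We claim that
$$\|T_\eta(\theta)-m(\theta)b\|_4\le C\delta^2.\tag{11}$$
By duality, it suffices to test against a bounded vector field $h(\theta)$ with $\|h\|_{4/3}\le1$. Write $h'=h(\theta')$.

*Fine scales.* Put $\psi=\phi_\eta'-\phi_\varepsilon'$. This function is supported in $[-\varepsilon,\varepsilon]$, with $\int\psi=0$ and $\int|\psi|\le4$. Cauchy–Schwarz in $v$ gives
$$|E\langle h,T_\eta-T_\varepsilon\rangle|^2\le E(h^TQh'),\qquad Q=\int vv^T\psi(\langle\theta,v\rangle)\psi(\langle\theta',v\rangle)\,d\mu.$$

For a unit vector $e$ and a point $x$ in the plane spanned by $\theta$ and $\theta'$, let $j(x)$ be the integral of $\langle e,v\rangle^2\varphi(v)$ over the fiber above $x$. We show that $|j(x)-j(0)|\le C|x|$. Let $f(x,y)$ be the marginal density on a three-dimensional space containing the plane and $e$. Up to $O(|x|)$, $j(x)$ is a fixed multiple, at most one, of the sum of the two functions $\int_{\pm y>0}y^2f(x,y)\,dy$. Each is log-concave by Prékopa's theorem. By (B), each is bounded above, and bounded below near the origin. Each is therefore $C$-Lipschitz near the origin, which gives the bound.

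The map $\mathcal A x=(\langle\theta,x\rangle,\langle\theta',x\rangle)$ has $|\det\mathcal A|=\varsigma$ and $\|\mathcal A^{-1}\|_{\rm op}\le\sqrt2/\varsigma$. Since $\int\psi=0$,
$$|e^TQe|=\frac1\varsigma\left|\int_{\mathbb R^2}\psi(a_1)\psi(a_2)\{j(\mathcal A^{-1}a)-j(0)\}\,da\right|\le\frac{C\varepsilon}{\varsigma^2}.$$
Hölder's inequality and (10) give $|E\langle h,T_\eta-T_\varepsilon\rangle|^2\le C\varepsilon=C\delta^4$.

*Coarse scales.* Put $U(v)=E[h(\theta)\{\phi_\varepsilon'(\langle\theta,v\rangle)-m(\theta)\}]$. Then
$$E\langle h,T_\varepsilon-mb\rangle=\int F(v)\langle v,U(v)\rangle\,d\mu.$$
The field $U$ has $\mu$-mean zero. So does $\langle v,U(v)\rangle$, which is odd. Applying (A) twice,
$$\int\langle v,U\rangle^2d\mu\le C\ell^2\int\left\{\|\nabla U\|_{\rm HS}^2+|(\nabla U)^Tv|^2\right\}d\mu.$$
Here $\nabla U=E\{h\theta^T\phi_\varepsilon''(\langle\theta,v\rangle)\}$. Expanding the squares with the copy $\theta'$ bounds the integrand by
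$$C\varepsilon^{-4}E\left[|\langle\theta,\theta'\rangle|\left\{|h||h'|+|\langle h,v\rangle\langle h',v\rangle|\right\}\right].$$
Integrating in $v$ and using (10) gives $\int\langle v,U\rangle^2d\mu\le C\ell^2\varepsilon^{-4}\delta^{24}\le C\delta^4$. This proves (11).

*The slope.* Let $k(S)=m(S/|S|)/|S|$, $\bar k=Ek(S_t)$ and $\gamma_t=\rho_{\omega_{t+1}}\bar k$. Lemma 6.1 gives $\gamma_t\asymp1/r_t$. Since $|\nabla k|\le C\varepsilon^{-2}r^{-2}$, Lemma 6.4 gives $\operatorname{Var}k(S_t)\le C\delta^{83}/r_t^2$. Interpolation with $\|k(S_t)\|_6\le C/r_t$ yields $\|k(S_t)-\bar k\|_3\le C\delta^2/r_t$.

By (A), $\|\rho(v)-\rho_\omega\|_4\le C\sqrt{\ell/p}$. Hence $|b-\rho_\omega E(vG)|\le C\delta^2$.

The odd function
$$g_\eta(S)=\int F(v)\phi_\eta(\langle S/|S|,v\rangle)\,d\mu-\gamma_t\langle E(vG),S\rangle$$
belongs to $\mathcal C$. Its gradient is $r^{-1}(I-\theta\theta^T)T_\eta-\gamma_tE(vG)$, and $|\langle\theta,T_\eta\rangle|\le C\sqrt\eta$ by (B). The preceding bounds, Lemma 6.1 and Hölder's inequality give $\|\nabla g_\eta(S_t)\|_3\le C\delta^2/r_t$.

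As $\eta\to0$, $g_\eta(S_t)\to\zeta_t$ in $L^2$. Lemma 6.4 now proves (8), using Schur's test with (7) for the sum. It also gives $E\langle e,S_t\rangle^2\le Ct^*/\delta$ for unit vectors $e$, and (9) follows. ∎

**Lemma 6.6.** *Let $A_t$ be a square-integrable function of pair $t$, let $a_t=E(v_tA_t)$, and let $\beta\in\mathbb R^p$. Define*
$$b_N=\beta,\qquad b_t=(I-\gamma_t\Omega_{t+1})b_{t+1}-\gamma_ta_{t+1}.$$
*Put $G_t=A_t+\langle b_t,v_t\rangle$ and $\xi_t=z_tG_t-E(z_tG_t\mid\mathcal F_{t-1})$. Then $Y=\langle\beta,S_N\rangle+\sum_tz_tA_t$ satisfies*
$$E\Big(Y-\sum_t\xi_t\Big)^2\le C\delta^2\sum_tEG_t^2,\qquad EY^2=\{1+O(\delta)\}\sum_tEG_t^2.$$

*Proof.* Summation by parts gives $\sum_tz_tG_t=Y+\sum_{t=1}^{N-1}\langle b_t-b_{t+1},S_t\rangle$. The recursion for $b_t$ gives
$$E(z_{t+1}G_{t+1}\mid\mathcal F_t)=\langle b_t-b_{t+1},S_t\rangle-\zeta_t,$$
and $E(z_1G_1)=0$. Thus $Y=\sum_t\xi_t-\sum_t\zeta_t$. The claims follow from (8), (9) and the orthogonality of martingale differences. ∎

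*Proof of Theorem 2.1.* Take $A_t=0$ in Lemma 6.6. Since $c/p\le\gamma_t\le C/r_t$, we have $|b_t|\le e^{-c(N-t)/p}|\beta|$ for all $t$, and $|b_t|\ge c|\beta|$ for $t\ge N-N^*/2$. Therefore
$$E\langle\beta,S_N\rangle^2\asymp N^*|\beta|^2\tag{12}$$
for every $N$ and every label sequence. Since $\bar x_1-\bar x_2=\sqrt2\,\Sigma^{1/2}S_N/N$, the first statement follows.

If the label is constant, then $\Omega_t=I$, so $b_t=\pi_t\beta$ with scalars $\pi_t$ that do not depend on $\beta$. Thus $E\langle\beta,S_N\rangle^2=\{1+O(\delta)\}|\beta|^2\sum_t\pi_t^2$. Summing over an orthonormal basis shows that $\sum_t\pi_t^2=\{1+O(\delta)\}Nu_n$. ∎

*Proof of Theorem 3.2.* By the symmetry under reversal of assignments, $\sum_tz_tD_t$ has mean zero given all the units. Hence, for any label distribution, (1) shows that $\hat\tau$ is unbiased and that, unconditionally,
$$n\operatorname{Var}(\hat\tau)=EB^2+\frac4NE\Big(\sum_tz_tD_t\Big)^2.\tag{13}$$
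For a constant label, apply Lemma 6.6 with $\beta=\beta_{\rm opt}$ and $A_t=D_t-\langle\beta,v_t\rangle$. Then $a_t=0$ and $EG_t^2=EA^2+\pi_t^2|\beta|^2$. The result follows because $V_{\rm opt}=EB^2+4EA^2$ and $4|\beta|^2=R^2V(0)$. ∎

### 6.4 Identification of the Weights

The labels are now random again. Let $\mathcal G_t=\sigma(\omega_1,\dots,\omega_t)$. The energy in the next proof is of the kind used in Gaussian variational inference (Lambert et al., 2022).

**Lemma 6.7.** *Equation (2) has a unique positive integrable solution, and $w_\omega\asymp1$. For $t\ge p$ there are $\mathcal G_t$-measurable variables $\eta_t$ with*
$$|p\gamma_t-w_{\omega_{t+1}}|\le\eta_t,\qquad E\eta_t^2\le C(\delta+e^{-ct/p}).$$

*Proof.* Give matrices the norm $\|X\|^2=\overline{\rm tr}(X^TX)$. For $X\succ0$, define
$$w_\omega(X)=\sqrt{2/\pi}\,\rho_\omega\{\overline{\rm tr}(\Omega_\omega X)\}^{-1/2},\qquad Z(X)=E\{w_\omega(X)\Omega_\omega\}-\tfrac12X^{-1},$$
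$$\mathcal E(X)=\sqrt{2/\pi}\,E\big[\rho_\omega\{\overline{\rm tr}(\Omega_\omega X)\}^{1/2}\big]-\tfrac14\overline{\rm tr}\log X.$$
The gradient of $\mathcal E$ is $Z/2$. As a function of $U=X^{1/2}$, $\mathcal E$ is an average of norms minus $\frac12\overline{\rm tr}\log U$. It is therefore strictly convex and coercive, and has a unique critical point $X_*$.

Solutions of (2) correspond to critical points through $X=(2W)^{-1}$. Hence $w_\omega=w_\omega(X_*)$ is the unique solution. The ratios $w_\omega/w_{\omega'}$ are bounded by Assumption 1, so (2) forces $w_\omega\asymp1$ and $cI\preceq X_*\preceq CI$.

On any set $cI\preceq X\preceq CI$, the energy is strongly convex in $U$, with gradient $(ZU+UZ)/2$. On such a set,
$$c\|X-X_*\|^2\le\mathcal E(X)-\mathcal E(X_*)\le C\,\overline{\rm tr}(ZXZ).\tag{14}$$

Let $t\ge p$ and $X_t=E(S_tS_t^T\mid\mathcal G_t)/p$. By (12), $cI\preceq X_t\preceq CI$. To identify $\gamma_t$, condition again on all labels.

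The bound of Heyde and Brown (1970) states that a martingale of total variance one is within Kolmogorov distance
$$C\Big[\sum_sE\xi_s^4+E\Big\{\sum_sE(\xi_s^2\mid\mathcal F_{s-1})-1\Big\}^2\Big]^{1/5}$$
of $N(0,1)$. Apply it to the normalized martingale that Lemma 6.6 provides for $\langle b,S_t\rangle$. The first term is $O(1/p)$. The second is at most the second moment of $\sum_sE(z_sG_s\mid\mathcal F_{s-1})^2$. This sum is bounded and has mean $O(\delta^{99})$ by (9). Since second moments are bounded, it follows that, uniformly in $b$,
$$E|\langle b,S_t\rangle|=\{1+O(\delta)\}\sqrt{2/\pi}\,(p\,b^TX_tb)^{1/2}.$$

Integrate this against $\rho(b)\mu_{t+1}(db)$. Both $\rho(b)$ and $(b^TX_tb)^{1/2}$ concentrate by (A), so
$$-E\langle S_t,z_{t+1}v_{t+1}\rangle=\{1+O(\delta)\}\sqrt{2/\pi}\,\rho_{\omega_{t+1}}\,p\,\{\overline{\rm tr}(\Omega_{t+1}X_t)\}^{1/2}.$$
By Lemma 6.5 applied to each coordinate of $v_{t+1}$, and by (12), the left side also equals $\gamma_tp^2\,\overline{\rm tr}(\Omega_{t+1}X_t)+O(\delta p)$. Hence
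$$p\gamma_t=w_{\omega_{t+1}}(X_t)+O(\delta).\tag{15}$$

Now expand $E\langle e,S_{t+1}\rangle^2$ for unit vectors $e$, using (8), (12) and (15). In operator norm,
$$p(X_{t+1}-X_t)=\Omega_{t+1}-w_{\omega_{t+1}}(X_t)(\Omega_{t+1}X_t+X_t\Omega_{t+1})+O(\delta).\tag{16}$$
Average over $\omega_{t+1}$ and use $E\Omega_\omega=I$. The right side becomes $-(ZX_t+X_tZ)+O(\delta)$, where $Z=Z(X_t)$. A Taylor expansion gives
$$E\{\mathcal E(X_{t+1})\mid\mathcal G_t\}\le\mathcal E(X_t)-p^{-1}\overline{\rm tr}(ZX_tZ)+C\delta/p.$$
By (14) and iteration from $t=p$, we get $E\|X_t-X_*\|^2\le C(\delta+e^{-ct/p})$. In view of (15), we may take $\eta_t=C(\delta+\|X_t-X_*\|)$. ∎

*Proof of Theorem 3.1.* Apply Lemma 6.6 given the labels, with $\beta=\beta_*$ and $A_t=D_t-\langle\beta_*,v_t\rangle$. Then $Y=\sum_tz_tD_t$. The vectors $a_t=E(v_tA_t\mid\omega_t)$ are i.i.d., and $E(w_{\omega_t}a_t)=0$ by the definition of $\beta_*$. Also $|\beta_*|+\|A\|_2+\|a_t\|_2\le C\|D\|_2$.

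Solving the recursion gives
$$b_s=\Pi_{s,N}\beta_*-\sum_{t=s}^{N-1}\Pi_{s,t}\gamma_ta_{t+1},\qquad \Pi_{s,t}=(I-\gamma_s\Omega_{s+1})\cdots(I-\gamma_{t-1}\Omega_t),$$
with $\Pi_{s,s}=I$. The matrix $\Pi_{s,t}$ is $\mathcal G_t$-measurable and has operator norm at most $e^{-c(t-s)/p}$. By (7), $E|b_s|^2\le CED^2$ for all $s$.

For $s\ge p$, split $\gamma_t$ into $w_{\omega_{t+1}}/p$ and a remainder of size at most $\eta_t/p$. The first part gives a sum of martingale differences in $t$, with second moment at most $CED^2/p$. For the remainder, use the triangle inequality, Lemma 6.7, and the independence of $\eta_t$ and $a_{t+1}$. This yields
$$E|b_s|^2\le C\{\delta+e^{-cs/p}+e^{-c(N-s)/p}\}ED^2.$$
Consequently
$$\frac1N\sum_sE|b_s|^2\le C\min(1,\delta+p/N)\,ED^2.\tag{17}$$
Lemma 6.6 and Cauchy–Schwarz give
$$EY^2/N=EA^2+O\{\min(1,\delta+p/N)^{1/2}\}ED^2.\tag{18}$$
Together with (13), this proves the variance bound.

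For the limit law, let $\mathcal H_t$ be generated by the first $t$ pairs, labels and assignments. Put $h_t=E(z_tA_t\mid\mathcal H_{t-1},\omega_t)$. Given the labels, the part of $\sum_t\xi_t$ that involves $b_t$ is a martingale. By (17), its unconditional second moment is $o(N)$. Hence
$$\sqrt n(\hat\tau-\tau)=N^{-1/2}\sum_t(B_t+2z_tA_t-2h_t)+o_p(1).$$
The summands are martingale differences for $\mathcal H_t$, with bounded fourth moments. By (9), both $h_t$ and $E(z_tA_tB_t\mid\mathcal H_{t-1})$ tend to zero in $L^2$, uniformly in $t$. The conditional variances therefore equal $EB^2+4EA^2+o(1)=V(\beta_*)+o(1)$ in $L^1$, uniformly in $t$. The martingale central limit theorem completes the proof. ∎

*Proof of Theorem 3.3.* Put $A^0=D-\langle\beta_{\rm opt},v\rangle$ and $g=(w_\omega W^{-1}-I)v$. Direct calculation gives
$$E(gv^T)=0,\qquad E(gg^T)=W^{-1}E(w_\omega^2\Omega_\omega)W^{-1}-I,\qquad \beta_*-\beta_{\rm opt}=E(gA^0).$$
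By Cauchy–Schwarz,
$$V(\beta_*)-V_{\rm opt}=4|\beta_*-\beta_{\rm opt}|^2\le4(\lambda_*-1)E(A^0)^2\le(\lambda_*-1)V_{\rm opt}.$$

We have $\lambda_*=1$ exactly when $g=0$, that is, when $w_\omega$ is constant. By (2) and uniqueness, this happens exactly when $\rho_\omega^2/\operatorname{tr}\Omega_\omega$ is constant.

In setting (c), let $e$ be a unit top eigenvector of $E(gg^T)$, and take
$$y_i(1)=y_i(0)=e^T(w_\omega W^{-1}-I)\Sigma^{-1/2}\{x_i-E(x_i\mid\omega)\}.$$
Then $B=0$, $D=\langle e,g\rangle$ and $\beta_{\rm opt}=0$. Both inequalities above become equalities. ∎

*Proof of Corollary 3.4.* A distance-scaled coin has $\rho_\omega^2\propto\operatorname{tr}\Omega_\omega$, so the first statement follows from Theorem 3.3.

For the second, write $\sqrt2(d_t-\tau)=2\langle\beta_{\rm opt},z_tv_t\rangle+\epsilon_t$, where $\epsilon_t=B_t+2z_tA_t^0$. Replacing $\hat\tau$ by $\tau$ changes $\hat V^{1/2}$ by $o_p(1)$.

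The proof of (18) applies to any square-integrable function $G$ of a pair in place of $D$. It shows that $E(\sum_tz_tG_t)^2\le CN\,EG^2$. Taking $G=A^0B$ gives $N^{-1}\sum_t\epsilon_t^2=V_{\rm opt}+o_p(1)$. Taking $G$ to be each coordinate of $vB$, and using $E(vA^0)=0$, gives $E|\sum_tz_tv_t\epsilon_t|^2\le CNp$.

The $v_t$ are i.i.d. with identity covariance and bounded directional fourth moments. Since $p/N\to0$, the smallest eigenvalue of $\sum_tv_tv_t^T$ exceeds $N/2$ with probability tending to one (Oliveira, 2016). The regression therefore reduces $\sum_t\epsilon_t^2$ by only $O_p(p)$, and $\hat V=V_{\rm opt}+o_p(1)$. The last statement follows from Theorem 3.1 and Slutsky's theorem. ∎

**Remark 6.8.** Suppose that $v_t$ is standardized by a matrix estimated from independent data. Condition on that matrix, assume the bounds on $\Omega_\omega$ still hold, and put $\iota=\|E\Omega_\omega-I\|_{\rm op}$. The proof of Theorem 3.1 uses $E\Omega_\omega=I$ only when averaging (16), where the error $O(\delta)$ becomes $O(\delta+\iota)$. The variance bound thus holds with an additional term $C\sqrt\iota\,V(0)$, and the limit law holds if $\iota\to0$.
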